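# How Much Complementarity Can Simple Mechanisms and Revenue Monotonicity Tolerate?

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a buyer who is subadditive over independent items, Rubinstein and Weinberg proved that item prices or a grand-bundle price earn a constant fraction of the optimal revenue, and that the optimal revenue is monotone in the buyer's values up to a constant factor. We determine how far subadditivity can be relaxed. Fix a nondecreasing function $h$, and suppose that joining a set worth $a$ with a set worth $b\le a$ gives value at most $a(1+h(b/a))$. Subadditivity is the case $h(s)=s$.

For one buyer with independent items, each of the two guarantees survives if and only if $\int_0^1 h(s)\,ds/s<\infty$. We find both worst-case ratios up to universal constants for every $h$. For $p$-th powers of subadditive valuations, a class containing CES complements, both are $(1+o(1))\,p\ln p$ as $p\to\infty$, in the worst case over the number of items.

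With many buyers, monotonicity has a different threshold. For Bayesian mechanisms with $m$ independent buyers and finitely supported priors, we determine the worst-case non-monotonicity up to factors depending only on $h(1)$. It is bounded in $m$ if and only if $h(s)=O(s)$. For $p$-th powers with $p$ fixed, it grows as $\Theta((\log m)^{1-1/p})$.

## 1. Introduction

A seller has $n$ items and one buyer, whose valuation $v$ comes from a known distribution. The optimal revenue, $\mathrm{Rev}$, may require an infinite menu of lotteries. Two much simpler options are to price the items, earning $\mathrm{SRev}$, or to price the grand bundle, earning $\mathrm{BRev}$. With independent items, one of the two is within a constant factor of optimal. This was shown for an additive buyer by Babaioff et al. [BILW14], and for a subadditive buyer by Rubinstein and Weinberg [RW15].

Subadditivity excludes valuations as ordinary as $v(S)=(\sum_{j\in S}x_j)^2$. It is also just one bound on $v(S\cup T)$ in terms of $v(S)$ and $v(T)$. Which other bounds would do? A bound that does not depend on the unit of currency has the form

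$$v(S\cup T)\le v(S)\left(1+h\!\left(\frac{v(T)}{v(S)}\right)\right)\qquad\text{whenever } v(T)\le v(S).\tag{1}$$

We call the nondecreasing function $h$ a *synergy bound*, and we answer the question for every $h$.

**Informal Theorem 1.** *For one buyer with independent items whose valuation obeys (1), the worst-case ratio of $\mathrm{Rev}$ to $\max\{\mathrm{SRev},\mathrm{BRev}\}$ is, up to universal constants,*

$$\kappa(h)=1+\ln(1+h(1))+\int_0^1\min\{1,h(s)\}\,\frac{ds}{s}.$$

So a constant factor is possible exactly under the Dini condition $\int_0^1h(s)\,ds/s<\infty$. Here are some cases.

- **Increasing returns.** If $v^{1/p}$ is subadditive, the worst-case ratio is $(1+o(1))\,p\ln p$. This class contains the CES (Dixit–Stiglitz) valuations $(\sum_{j\in S}x_j)^p$, in which all items complement one another.
- **Bounded amplification.** If adding a set $T$ to a more valuable set gains at most $\beta v(T)$, with $\beta\ge2$, the ratio is only $\Theta(\log\beta)$.
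- **The borderline.** For $h(s)=\ln^{-a}(e/s)$ with $a>0$, the ratio is finite exactly when $a>1$.
- **Approximate subadditivity.** If we only require $v(S\cup T)\le(1+\epsilon)(v(S)+v(T))$, the ratio is infinite for every $\epsilon>0$, already with two items.

### 1.1 Challenges of Complementary Valuations

One might try to replace $v$ by a nearby subadditive valuation. The last example rules this out: its valuations are within a factor $1+\epsilon$ of additive ones on every set.

The difficulty comes from rare, very valuable items. For a subadditive buyer, the remaining items add no more than their own value, so the two contributions can be charged separately. With complements, a cheap set worth $b$ can add $a\,h(b/a)$ to an item worth $a$. If the identity of the useful cheap set reveals $a$, the seller can charge for this synergy separately at every scale of $a$. A value near $2^kb$ can have probability about $2^{-k}$, so she collects about $b\sum_kh(2^{-k})$. This sum is the Dini integral.

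### 1.2 Techniques

**The decomposition.** We discount the optimal menu and offer it to a buyer who values only her favorite item. This bounds the revenue by single-item revenues plus the *marginal* value of the other items. We split that marginal value into a core and a tail.

**The core.** If the bundle remains very valuable after its best item is removed, then it contains two disjoint valuable sets. Independence therefore squares the tail probability. This argument replaces the concentration inequality used in [RW15], and it needs only $h(1)<\infty$. We place the cutoff so high that all factors polynomial in $1+h(1)$ are absorbed. The cutoff costs only its logarithm.

**The tail.** An item's value is independent of the value of all the other items together. We can therefore sum the synergy scale by scale and charge it to item prices.

### 1.3 Connection to Approximate Revenue Monotonicity

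Raising a buyer's values can lower the optimal revenue [HR15]. Rubinstein and Weinberg used simple mechanisms to bound this loss for a subadditive buyer, and observed that a better bound would in turn improve their approximation. We show that for every $h$ the two worst-case ratios agree up to a universal constant: the non-monotonicity is also $\Theta(\kappa(h))$.

For subadditive valuations, approximate monotonicity extends to any number of buyers. Yao [Yao18] proved this for XOS buyers, and Cai, Chen and Wu [CCW23] for all subadditive buyers. With complements, the extension fails.

**Informal Theorem 2.** *For $m$ independent buyers with finitely supported priors over independent items, all obeying (1), the worst-case non-monotonicity is*

$$\kappa(h)+\sup_{0<s\le1}h(s)\min\{1+\ln m,\ 1/s\},$$

*up to factors depending only on $h(1)$.*

For example, squares of subadditive valuations are approximately monotone for one buyer, but lose a factor $\Theta(\sqrt{\log m})$ with $m$ buyers. When $h(s)=O(s)$, our proof gives a constant-factor approximation for any number of buyers, using posted prices or first-price auctions with entry fees.

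### 1.4 Discussion, Related Work and Open Problems

The closest results on complements use two structured models. Eden et al. [EFFTW17] draw independent weights for the edges of a hypergraph, and prove a tight $\Theta(d)$ ratio in terms of its maximum degree $d$. Cai et al. [CDGM19] let items boost one another by proportions known to the seller. Neither model covers $(\sum_{j\in S}x_j)^2$, whose edge weights are dependent, whose degree grows with $n$, and whose boosts are private. Conversely, both allow an item that is worthless alone to add value, which the Dini condition forbids. Our results are thus incomparable with theirs. We know of no earlier study of the family (1).

Several of our tools are borrowed.

- Discounting a menu is an idea usually attributed to Nisan; see [HN25]. Lemma 3.3 is a variant of the approximate marginal mechanism lemmas of [RW15, LPS24].
- The core–tail split is due to Li and Yao [LY13], and the separation of a favorite item follows [CDW16, CZ17]. Lemma 3.6 follows [EFFTW17, Lemma 4.4].
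- Lemma 3.4 adapts the stopping argument of Hoffmann-Jørgensen [HJ74].
- Designing one option per type, as our lower bounds do, goes back to [BCKW10, HN13].
- Section 5 uses the posted prices of [CHMS10], the bidding deviation of [FFGL13], and the entry-fee auctions of [DFLSV20, CCW23].

Two questions remain open. Our $p\ln p$ lower bound uses general subadditive functions, so the right ratio for CES valuations themselves may be smaller. Also, our many-buyer lower bound concerns monotonicity. It does not rule out a constant-factor simple mechanism for many buyers under the Dini condition alone.

## 2. Preliminaries

Buyers are risk-neutral and quasi-linear. Until Section 5 there is one buyer. A mechanism is then a menu of options $(A,\pi)$, where $A$ is a random set and $\pi$ is a price, and it includes $(\emptyset,0)$. Without loss of generality, menus are closed and their prices are bounded below, so best options exist. Ties favor the seller. For a set function $f$, we write $f(A)$ for its expectation over the lottery. For a vector $z$, we write $z(S)=\sum_{j\in S}z_j$.

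### 2.1 Bounded synergy over independent items

All valuations are monotone and satisfy $v(\emptyset)=0$.

**Definition 2.1.** A distribution $D$ of valuations is *over independent items* [RW15] if there are independent random variables $x_1,\dots,x_n$ such that each $v(S)$ is a function of $(x_j)_{j\in S}$.

Let $h:[0,1]\to[0,\infty)$ be nondecreasing. We call $D$ *$h$-bounded* if its valuations satisfy (1) for all disjoint $S,T$. The right side of (1) is read as $0$ when $v(S)=0$.

**Example 2.2.** Unit-demand valuations are $h$-bounded for every $h$. For $p\ge1$ let

$$h_p(s)=(1+s^{1/p})^p-1.$$

A valuation is $h_p$-bounded exactly when $v^{1/p}$ is subadditive. For instance, if the $x_j$ are nonnegative feature vectors, then $v(S)=\sum_{j,k\in S}\langle x_j,x_k\rangle$ is $h_2$-bounded, by the triangle inequality.

### 2.2 Notation

- $v_j=v(\{j\})$, $V=v([n])$, and $V_{-j}=v([n]\setminus\{j\})$. Note that $v_j$ and $V_{-j}$ are independent.
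- $\mathrm{Rev}(D)$, $\mathrm{SRev}(D)$ and $\mathrm{BRev}(D)$ are the suprema of revenue over all menus, nonnegative item prices, and grand-bundle prices.
- For a scalar $X\ge0$, $\mathrm{Rev}(X)=\sup_t t\Pr[X\ge t]$. No menu for a single item of value $X$ earns more [Mye81].
- $D^+$ *dominates* $D$ if they have a coupling with $v^+(S)\ge v(S)$ for all $S$.
- $\mathrm{Gap}(h)$ is the supremum of $\mathrm{Rev}(D)/\max\{\mathrm{SRev}(D),\mathrm{BRev}(D)\}$. $\mathrm{Mon}(h)$ is the supremum of $\mathrm{Rev}(D)/\mathrm{Rev}(D^+)$, where $D^+$ dominates $D$. Both range over all $n$ and all $h$-bounded distributions over independent items for which the denominator is positive and finite.
- $\Delta=1+h(1)$, and we set $h(s)=h(1)$ for $s>1$.
- $H(\sigma)=\sum_{k\ge0}h(2^{-k}\sigma)$ and $G=\sum_{k\ge0}\min\{1,h(2^{-k})\}$.

We use three elementary facts. An $h$-bounded valuation satisfies, for all $S,T$,

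$$v(S\cup T)\le\Delta\max\{v(S),v(T)\}.\tag{2}$$

If $I$ is the integral in $\kappa(h)$, then splitting $(0,1]$ at the powers of two gives

$$I/\ln2\le G\le1+I/\ln2.\tag{3}$$

Finally, if $\mathrm{Rev}(X)\le b$ and $0<a\le\theta$, then integrating $\Pr[X\ge t]\le b/t$ gives

$$\mathbb E[\min\{X,\theta\}]\le a+b\ln(\theta/a).\tag{4}$$

## 3. Main Result: Constant-Factor Approximation under the Dini Condition

**Theorem 3.1.** *For every $h$, both $\mathrm{Gap}(h)$ and $\mathrm{Mon}(h)$ are $\Theta(\kappa(h))$, with universal constants. In particular, both are infinite when $\kappa(h)=\infty$. As $p\to\infty$, both $\mathrm{Gap}(h_p)$ and $\mathrm{Mon}(h_p)$ are $(1+o(1))\,p\ln p$.*

The lower bounds are proved in Section 4. The upper bounds all follow from the next statement, in which $D^+=D$ is allowed.

**Theorem 3.2.** *Suppose $\kappa(h)<\infty$. Let $D$ and $D^+$ be over independent items, where $D$ is $h$-bounded and $D^+$ dominates $D$. For $\sigma\in(0,1]$ put*

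$$\Gamma=7+6\ln\Delta+\ln(1/\sigma)+4H(\sigma).$$

*Then*

$$\mathrm{Rev}(D)\le(2+\sqrt\Gamma)^2\max\{\mathrm{SRev}(D^+),\mathrm{BRev}(D^+)\}.$$

**Proof outline.** Section 3.1 bounds the revenue by a favorite-item term, a core and a tail. Section 3.2 charges the core to the bundle price. Section 3.3 charges the tail to item prices and collects the bounds. Two lemmas include item charges $z$ or $d$, which are zero until Section 5.

### 3.1 Approximate Decomposition

Let $j^*$ be any item chosen as a function of $v$, and define

$$g(S)=v(S)-v(S\cap\{j^*\})\ge0.$$

**Lemma 3.3.** *Let $(A,\pi)$ be the buyer's choice from a menu. For any distribution of valuations, any $z\in\mathbb R_{\ge0}^n$ and any $\epsilon\in(0,1)$,*

$$\mathbb E[\pi]\le\mathbb E[z(A)]+\frac1\epsilon\sum_j\mathrm{Rev}\big((v_j-z_j)^+\mathbf 1[j^*=j]\big)+\frac{\mathbb E[g(A)]}{1-\epsilon}.$$

*Proof.* Give each option the net price $\rho=\pi-z(A)$. Let $(A',\rho')$ be an option maximizing

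$$v(A'\cap\{j^*\})-z(A')-\epsilon\rho'.\tag{5}$$

The optimality of the two choices gives

$$v(A)-z(A)-\rho\ \ge\ v(A')-z(A')-\rho',$$
$$v(A'\cap\{j^*\})-z(A')-\epsilon\rho'\ \ge\ v(A\cap\{j^*\})-z(A)-\epsilon\rho.$$

Adding them, $(1-\epsilon)(\rho-\rho')\le g(A)-g(A')\le g(A)$. Hence $\pi\le z(A)+\rho'+g(A)/(1-\epsilon)$.

Now condition on $j^*=j$. Then (5) is the utility of a buyer with value $v_j-z_j$ for a single item, who receives it with probability $\Pr[j\in A']$ and pays $\epsilon\rho'+z(A'\setminus\{j\})$. This payment is at least $\epsilon\rho'$. The null option is available, so a buyer with negative value pays at most zero. The single-item bound therefore gives

$$\mathbb E\big[\epsilon\rho'\,\mathbf 1[j^*=j]\big]\le\mathrm{Rev}\big((v_j-z_j)^+\mathbf 1[j^*=j]\big).$$

Summing over $j$ proves the lemma. ∎

For the rest of Section 3, let $B=\mathrm{BRev}(D^+)$, so that $\mathrm{Rev}(V)\le B$. We may assume $0<B<\infty$, since otherwise Theorem 3.2 is trivial. Let $j^*$ maximize $v_j$, and put

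$$M=v_{j^*},\qquad W=V_{-j^*},\qquad \theta=2\Delta^6B/\sigma.$$

We claim that for every $S$,

$$g(S)\le\underbrace{\min\{V,\theta\}+\Delta W\,\mathbf 1[\Delta W>\theta]}_{\text{Core}}+\underbrace{M\,h(W/M)\,\mathbf 1[M\ge\theta/\Delta]}_{\text{Tail}}.\tag{6}$$

Since $g(S)\le V$, we may assume $V>\theta$. There are three cases.

- If $W>M$, then $\theta<V\le\Delta W$ by (2), and the second term suffices.
- If $W\le M$ and $j^*\in S$, then $M\ge\theta/\Delta$ by (2), and $g(S)\le V-M\le Mh(W/M)$ by (1).
- If $W\le M$ and $j^*\notin S$, then $g(S)\le W$. The first term suffices when $W\le\theta$, and the second suffices otherwise.

### 3.2 Core

**Lemma 3.4.** *Let $D$ be $h$-bounded over independent items, and let $d\in\mathbb R^n_{\ge0}$. Let $j^*$ maximize $v_j-d_j$, and set*

$$U=\max_{Q\subseteq[n]}\{v(Q)-d(Q)\},\qquad W=\max_{Q\not\ni j^*}\{v(Q)-\Delta^2d(Q)\}.$$

*Then $\Pr[W>\Delta^2t]\le\Pr[U>t]^2$ for all $t\ge0$.*

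*Proof.* Call a set *heavy* if some subset $Q$ of it has $v(Q)-d(Q)>t$, and *light* otherwise. Let $F_k$ be the event that $[k]$ is the first heavy prefix. These events partition $\{U>t\}$.

The event that $\{k+1,\dots,n\}$ is heavy is independent of $F_k$ and has probability at most $\Pr[U>t]$. So, except with probability $\Pr[U>t]^2$, either $[n]$ is light or the first heavy prefix is followed by a light suffix.

In either case, $[n]\setminus\{j^*\}$ is a union of at most three light sets. This is clear if $[n]$ is light. Otherwise $[k-1]$ and $\{k+1,\dots,n\}$ are light. Then either $\{k\}$ is light too, or it is the only heavy singleton and $k=j^*$.

Split any $Q\not\ni j^*$ along these three sets. Each piece has value at most $t+d(Q)$. Applying (2) twice gives $v(Q)\le\Delta^2(t+d(Q))$. Thus $W\le\Delta^2t$. ∎

**Proposition 3.5.** $\mathbb E[\mathrm{Core}]\le(3+6\ln\Delta+\ln(1/\sigma))\,B$.

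*Proof.* By (4), $\mathbb E[\min\{V,\theta\}]\le(1+\ln2+6\ln\Delta+\ln(1/\sigma))B$. Lemma 3.4 with $d=0$ gives $\Pr[\Delta W>y]\le\Delta^6B^2/y^2$. Therefore

$$\mathbb E\big[\Delta W\,\mathbf 1[\Delta W>\theta]\big]=\theta\Pr[\Delta W>\theta]+\int_\theta^\infty\Pr[\Delta W>y]\,dy\le\frac{2\Delta^6B^2}{\theta}\le B.\qquad∎$$

### 3.3 Tail

Let $r_j=\sup_{t\ge2B}t\Pr[v^+_j\ge t]$.

**Lemma 3.6.** $\sum_jr_j\le2\,\mathrm{SRev}(D^+)$.

*Proof.* Post any prices $t_j\ge2B$. Suppose $v_j^+\ge t_j$ and $V^+_{-j}<2B$. Then $\{j\}$ has nonnegative utility, while every nonempty set without $j$ has negative utility. So item $j$ is bought. The two events are independent, and the second has probability at least $1/2$ by the definition of $B$. The revenue is thus at least $\frac12\sum_jt_j\Pr[v_j^+\ge t_j]$. ∎

**Lemma 3.7.** *Let $X,Z\ge0$ be independent and let $\tau>0$. Suppose $\mathrm{Rev}(Z)\le b$, and $t\Pr[X\ge t]\le r$ for all $t\ge\tau$. Then for every $\sigma\in(0,1]$,*

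$$\mathbb E\big[X\,h(Z/X)\,\mathbf 1[X\ge\tau]\big]\le2r\left(H(\sigma)+\frac{2\Delta b}{\sigma\tau}\right).$$

*Proof.* The event $2^k\tau\le X<2^{k+1}\tau$ has probability at most $r/(2^k\tau)$. On it, the integrand is at most $2^{k+1}\tau\,h(Z/(2^k\tau))$. By independence, the expectation is at most

$$2r\,\mathbb E\Big[\sum_{k\ge0}h\big(Z/(2^k\tau)\big)\Big].$$

The arguments of $h$ halve at each step, so those that are at most $\sigma$ contribute at most $H(\sigma)$ in total. Each other term is at most $\Delta$. The expected number of such terms is $\sum_k\Pr[Z>2^k\sigma\tau]\le2b/(\sigma\tau)$. ∎

**Proposition 3.8.** $\mathbb E[\mathrm{Tail}]\le4(H(\sigma)+1)\,\mathrm{SRev}(D^+)$.

*Proof.* Put $\tau=\theta/\Delta\ge2B$. The tail is at most $\sum_jv_j\,h(V_{-j}/v_j)\mathbf 1[v_j\ge\tau]$. By dominance, Lemma 3.7 applies to the $j$-th term with $r=r_j$ and $b=B$. Since $2\Delta B/(\sigma\tau)\le1$, Lemma 3.6 finishes the proof. ∎

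*Proof of Theorem 3.2.* Treating prices below and above $2B$ separately gives

$$\sum_j\mathrm{Rev}\big(v_j\mathbf 1[j^*=j]\big)\le\sum_j\big(2B\Pr[j^*=j]+r_j\big)\le2B+2\,\mathrm{SRev}(D^+).$$

Apply Lemma 3.3 with $z=0$, followed by (6) and Propositions 3.5 and 3.8. This yields

$$\mathrm{Rev}(D)\le\Big(\frac4\epsilon+\frac\Gamma{1-\epsilon}\Big)\max\{\mathrm{SRev}(D^+),B\}.$$

Take $\epsilon=2/(2+\sqrt\Gamma)$. ∎

*Proof of the upper bounds in Theorem 3.1.* Assume $\kappa(h)<\infty$. Let $k\ge0$ be the least integer with $h(2^{-k})\le1$, and take $\sigma=2^{-k}$. Then $G=k+H(\sigma)$, so $\ln(1/\sigma)+4H(\sigma)\le4G$. By (3), $\Gamma=O(\kappa(h))$.

For $h_p$ we have $\Delta=2^p$, and we take $\sigma=p^{-p}$. Then

$$h_p(2^{-k}\sigma)\le\exp(2^{-k/p})-1\le2\cdot2^{-k/p},$$

so $H(\sigma)\le2/(1-2^{-1/p})\le4p$. Hence $(2+\sqrt\Gamma)^2\le p\ln p+O(p)$. ∎

## 4. Lower Bounds for Simple Auctions and Approximate Revenue Monotonicity

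One construction bounds both ratios from below. It has an *anchor* item and many cheap *keys*. The buyer enjoys synergy only from one particular set of keys, her *password*. The whole password reveals her value, while any proper part of it reveals nothing.

### 4.1 Extracting the synergy

**Lemma 4.1.** *Let $(X,Y)$ be finitely supported with $1\le X\le Y\le X(1+h(1/X))$, and let $k\ge2$ be an integer. There are finitely supported, $h$-bounded distributions $D,D^+$ over independent items such that $D^+$ dominates $D$ and*

$$\mathrm{Rev}(D)\ge\mathbb E[Y-X],\qquad\mathrm{BRev}(D)=\mathrm{Rev}(Y),$$
$$\mathrm{SRev}(D)\le1+\mathrm{Rev}(X)+\tfrac k{k-1}\mathrm{Rev}(Y),\qquad\mathrm{Rev}(D^+)\le1+\mathrm{Rev}(Y).$$

*Proof.* Label the support points $(X_\ell,Y_\ell)$ by $\ell\in\mathbb Z_N$. The items are the anchor and the keys $[k]\times\mathbb Z_N$. Draw $\ell$ according to the law of $(X,Y)$. Then draw $(e_1,\dots,e_k)\in\mathbb Z_N^k$ uniformly subject to $\sum_ie_i=\ell$. The password is $P=\{(i,e_i):i\in[k]\}$. For nonempty $S$, let

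$$v(S)=\begin{cases}1&\text{if $S$ omits the anchor,}\\ Y&\text{if $S$ contains the anchor and $P$,}\\ X&\text{otherwise.}\end{cases}$$

All private information can be assigned to the anchor, so $D$ is over independent items. A disjoint union is worth more than both of its parts only when the parts are worth $X$ and $1$ and the union is worth $Y$. Thus $D$ is $h$-bounded. The grand bundle is worth $Y$, which gives $\mathrm{BRev}(D)$.

*Optimal revenue.* For each possible password, offer it together with the anchor at price $Y_\ell-X_\ell$, where $\ell$ is its sum. The buyer's own password gives her utility $X$. Every other offer has value $X$ and a nonnegative price. So the menu earns $\mathbb E[Y-X]$.

*Item prices.* Purchases without the anchor contribute at most $1$. A buyer who takes the anchor without all of $P$ pays only for the anchor, and pays at most $X$. These purchases contribute at most $\mathrm{Rev}(X)$.

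In the remaining case she pays the total price $q$ of the anchor and $P$, and $q\le Y$. Let $q_i$ be $q$ minus the price of $(i,e_i)$. Then $(k-1)q\le\sum_iq_i$. Any $k-1$ coordinates of $e$ are jointly independent of $\ell$, so $q_i$ is independent of $Y$. Hence

$$\mathbb E\big[q\,\mathbf 1[q\le Y]\big]\le\frac1{k-1}\sum_i\mathbb E\big[q_i\mathbf 1[q_i\le Y]\big]\le\frac k{k-1}\mathrm{Rev}(Y).$$

*The dominating distribution.* Let $v^+$ be unit-demand, with value $Y$ for the anchor and $1$ for each key. Then

$$v^+(S)=(Y-1)\mathbf 1[\text{anchor}\in S]+\mathbf 1[S\ne\emptyset].$$

Given any menu, subtract $\Pr[A\neq\emptyset]$ from the price of each option $(A,\pi)$. The result is a menu for a single item of value $Y-1$, with the same utilities. So $\mathrm{Rev}(D^+)\le1+\mathrm{Rev}(Y-1)\le1+\mathrm{Rev}(Y)$. ∎

### 4.2 The upper bounds are tight

For $\alpha>1$ and an integer $J\ge0$, let $E_{\alpha,J}$ be supported on $\{1,\alpha,\dots,\alpha^J\}$ with $\Pr[E_{\alpha,J}\ge\alpha^j]=\alpha^{-j}$. Its revenue is $1$ and its mean is $1+J(1-1/\alpha)$.

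*Proof of the lower bounds in Theorem 3.1.* Take $k=2$ in Lemma 4.1. Since $1\le\mathrm{Rev}(X)\le\mathrm{Rev}(Y)$, both $\mathrm{Gap}(h)$ and $\mathrm{Mon}(h)$ are at least $\mathbb E[Y-X]/(4\,\mathrm{Rev}(Y))$. We make two choices of $(X,Y)$.

- Let $X=1$ and $Y=E_{2,J}$ with $J=\lfloor\log_2\Delta\rfloor$. The bound is $J/8$.
- Let $X=E_{2,J}$ and $Y=X(1+\min\{1,h(1/X)\})$. Then $\mathrm{Rev}(Y)\le2$ and $\mathbb E[Y-X]\ge\frac12\sum_{j=0}^J\min\{1,h(2^{-j})\}$. Letting $J\to\infty$ gives the bound $G/16$.

Both ratios are also at least $1$. By (3), they are $\Omega(\kappa(h))$.

For $h_p$, fix $k\ge2$ and put $\xi=(k^{1/p}-1)^{-p}$, so that $\ln\xi=p\ln p-O_k(p)$. For large $p$ take

$$\alpha=1+1/k,\qquad J=\lfloor\log_\alpha\xi\rfloor\ge k\ln\xi-1,\qquad X=E_{\alpha,J},\qquad Y=kX.$$

Since $X\le\xi$, we have $k\le(1+X^{-1/p})^p$, so Lemma 4.1 applies with this $k$. It gives $\mathrm{Rev}(D)\ge(k-1)J/(k+1)$, while the other three revenues are at most $k+4$. Both ratios are therefore at least

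$$\frac{(k-1)(k\ln\xi-1)}{(k+1)(k+4)}.$$

Divide by $p\ln p$, let $p\to\infty$, and then let $k\to\infty$. ∎

### 4.3 Approximately subadditive valuations are not approximately monotone

The construction above uses many items. Under a multiplicative relaxation of subadditivity, two are enough.

**Theorem 4.2** (Hart and Nisan [HN13]). *There is an additive buyer with correlated values $(a,b)$ for two items such that $\mathrm{Rev}(a+b)<\infty$, while the optimal revenue is infinite.*

**Proposition 4.3.** *For every $\epsilon\in(0,1]$ there is a distribution $D$ over two independent items, satisfying $v(S\cup T)\le(1+\epsilon)\max\{v(S),v(T)\}$, with $\mathrm{Rev}(D)=\infty$ and with $\mathrm{SRev}(D)$ and $\mathrm{BRev}(D)$ finite. It is dominated by an additive distribution over independent items that has finite optimal revenue.*

*Proof.* Let the pair $(a,b)$ of Theorem 4.2 be the private information of item 1. Set

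$$v(\{1\})=a+b,\qquad v(\{2\})=0,\qquad v(\{1,2\})=a+b+\epsilon b.$$

Take any menu for the additive buyer. Replace each option, with item probabilities $(q_1,q_2)$ and price $\pi$, by a lottery at price $\epsilon\pi/4$. The lottery contains item 1 with probability $\frac12+\frac\epsilon4q_1$, and contains both items with probability $\frac14+\frac14(q_2-q_1)\in[0,\frac12]$. Its utility under $v$ is

$$\frac{a+b}2+\frac{\epsilon b}4+\frac\epsilon4\,(aq_1+bq_2-\pi).$$

The buyer's choice is preserved and her utility is nonnegative. So $\mathrm{Rev}(D)=\infty$.

On the other hand, $\mathrm{BRev}(D)\le2\,\mathrm{Rev}(a+b)$. Under item prices, each of the three nonempty sets contributes at most $\mathrm{BRev}(D)$. Finally, the additive valuation with item values $2(a+b)$ and $0$ dominates $v$ and has revenue $2\,\mathrm{Rev}(a+b)$. ∎

## 5. Approximate Monotonicity for Many Buyers

### 5.1 Notation and statement

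There are now $m$ independent buyers, so $D=\times_iD_i$. Each $D_i$ has finite support and is over independent items. $\mathrm{Rev}(D)$ is the optimal revenue of a Bayesian incentive compatible (BIC), interim individually rational mechanism. Dominance and $h$-boundedness apply buyer by buyer. We write $v_i$ for the valuation of buyer $i$, and $v_{ij}=v_i(\{j\})$.

Define $\mathrm{Mon}_m(h)$ like $\mathrm{Mon}(h)$, over these instances. Put

$$L=1+\ln m,\qquad\lambda=\lambda_m(h)=\sup_{0<s\le1}h(s)\min\{L,1/s\}.$$

**Theorem 5.1.** *For all $h$ and $m$, with universal constants,*

$$\Omega\big(\kappa(h)+\lambda/\Delta\big)\ \le\ \mathrm{Mon}_m(h)\ \le\ O\big(\Delta^4(\kappa(h)+\lambda)\big).$$

*The upper bound holds even if the seller facing $D^+$ is restricted to the three mechanisms of Section 5.2.*

**Corollary 5.2.** *$\mathrm{Mon}_m(h)$ is bounded in $m$ if and only if $\sup_{s>0}h(s)/s<\infty$. In that case the best of the three mechanisms approximates the optimal revenue within a factor depending only on $h$. For fixed $p\ge1$, $\mathrm{Mon}_m(h_p)=\Theta((1+\ln m)^{1-1/p})$.*

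*Proof.* We have $\sup_m\lambda_m(h)=\sup_sh(s)/s$, and if this is finite then so is $\kappa(h)$. Taking $D^+=D$ gives the approximation. For the last claim, use $s^{1/p}\le h_p(s)\le2^ps^{1/p}$. ∎

### 5.2 The mechanisms

Fix $D^+$ dominating $D$. We may assume that $D^+$ is not identically zero.

**One bundle offer.** Offer the grand bundle to one buyer. Let $R_1>0$ be the best revenue obtainable this way.

**Sequential posted prices.** Visit the buyers in order. Offer each of them some of the remaining items at personal, possibly random, prices. Each buyer may take at most one item.

**First-price auctions with entry fees.** Let $\eta=R_1/n$. Consider simultaneous first-price auctions with uniform tie-breaking and bids in a finite grid $\{0,\eta,2\eta,\dots\}$. The top bid exceeds $m$ times every possible value. This is a finite Bayesian game, so we can fix a mixed equilibrium for $D^+$. Nobody uses the top bid, since it wins with probability at least $1/m$ and so gives negative utility.

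Let $\mu_i(v_i^+)\ge0$ be the interim utility of buyer $i$, and let $f_j$ be the expected price of item $j$.

Given fees $\phi_i\ge0$, the seller collects reports and plays the equilibrium on behalf of all buyers. If the report of buyer $i$ has $\mu_i\ge\phi_i$, she receives her auction outcome and also pays $\phi_i$. Otherwise she receives nothing and pays nothing, though her bids still count against the others. The truth gives her utility $\max\{0,\mu_i(v_i^+)-\phi_i\}$, and no other report gives more. So the mechanism is BIC and interim individually rational.

Let $R\le\mathrm{Rev}(D^+)$ be the supremum of the revenues of these mechanisms. Using zero fees, and then monopoly fees, shows that

$$f([n])\le R,\qquad\sum_i\mathrm{Rev}(\mu_i)\le R.\tag{7}$$

### 5.3 Proof outline

Steps 1 to 3 prove the upper bound, for which we may assume $\kappa(h)<\infty$. Step 1 covers favorite items and tails by posted prices. Step 2 finds item charges under which the buyers' surplus is covered by entry fees. Step 3 bounds the marginal values. Step 4 proves the lower bound.

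#### Step 1: Posted prices

Consider variables $y_{ijt}\ge0$, with $t$ in the support of $v_{ij}$ under $D$. Let $\Lambda$ be the maximum of $\sum_{i,j,t}t\,y_{ijt}$ subject to

$$\sum_t\frac{y_{ijt}}{\Pr[v_{ij}\ge t]}\le1\ \ \forall i,j,\qquad\sum_{j,t}y_{ijt}\le1\ \ \forall i,\qquad\sum_{i,t}y_{ijt}\le1\ \ \forall j.$$

In this section, put $\theta=7R$ and $r_{ij}=\sup_{t\ge\theta}t\Pr[v_{ij}\ge t]$.

**Lemma 5.3.** *We have $\sum_{i,j}r_{ij}\le\Lambda<7R$. Moreover, there is $z\ge0$ such that, for any rules $j_i^*=j_i^*(v_i)$,*

$$z([n])+\sum_{i,j}\mathrm{Rev}\big((v_{ij}-z_j)^+\mathbf 1[j^*_i=j]\big)\le\Lambda.$$

*Proof.* Take an optimal $y$. Independently for each pair $(i,j)$, draw the price $t$ with probability $y_{ijt}/(3\Pr[v_{ij}^+\ge t])$, and otherwise make no offer. By dominance, these probabilities sum to at most one.

Call a pair *active* if it has a price and $v_{ij}^+$ is at least that price. The pairs are independent, and $(i,j)$ is active at price $t$ with probability $y_{ijt}/3$. An active pair trades if no other active pair shares its buyer or its item, which has probability at least $(2/3)^2$. So $R\ge4\Lambda/27$, and $\Lambda<7R$.

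For each pair with $r_{ij}>0$, choose a support point $t_{ij}\ge\theta$ attaining it. Let $q$ be the sum of $\Pr[v_{ij}\ge t_{ij}]$ over these pairs. Setting $y_{ijt_{ij}}=\Pr[v_{ij}\ge t_{ij}]/\max\{1,q\}$ is feasible, so

$$\theta q\le\sum_{i,j}r_{ij}\le\Lambda\max\{1,q\}.$$

Since $\theta>\Lambda$, this forces $q<1$, and hence $\sum_{i,j}r_{ij}\le\Lambda$.

Finally, let $z$ be optimal dual multipliers for the third family of constraints. By duality, every $y\ge0$ obeying the first two families satisfies $z([n])+\sum(t-z_j)y_{ijt}\le\Lambda$. For each positive revenue term in the statement, choose $t$ maximizing $(t-z_j)\Pr[v_{ij}\ge t,\ j_i^*=j]$, and set $y_{ijt}=\Pr[v_{ij}\ge t,\ j_i^*=j]$. This $y$ obeys the first two families. ∎

#### Step 2: Entry fees

Put $d_j=2\Delta(f_j+\eta)$. Define $j_i^*$, $U_i$ and $W_i$ from $v_i$ and $d$ as in Lemma 3.4, and let $b_i=\mathrm{Rev}(U_i)$.

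**Lemma 5.4.** *We have $d([n])\le4\Delta R$, $\ \sum_ib_i\le2\Delta R$, and $\sum_i\mathbb E[W_i]\le4\Delta^3R$.*

*Proof.* The first bound follows from (7) and $n\eta\le R$.

Fix a coupled pair $v_i\le v_i^+$ and a set $S$. Let $C$ be the vector of highest competing bids (zero if $m=1$), and let $C'$ be an independent copy. Buyer $i$ can bid $C'_j+\eta$ on each $j\in S$ and zero elsewhere. These bids lie in the grid. She pays at most $f(S)+\eta|S|$ in expectation, and wins at least $T=\{j\in S:C'_j\ge C_j\}$.

The set $T'=\{j\in S:C_j\ge C_j'\}$ has the same law as $T$, and $T\cup T'=S$. So (2) gives $\mathbb E[v_i(T)]\ge v_i(S)/(2\Delta)$. Since the deviation is not profitable,

$$2\Delta\,\mu_i(v_i^+)\ge v_i(S)-d(S).$$

Thus $U_i\le2\Delta\mu_i$, and (7) gives the second bound. The third follows from Lemma 3.4, because

$$\mathbb E[W_i]\le\Delta^2\int_0^\infty\min\{1,b_i^2/t^2\}\,dt=2\Delta^2b_i.\qquad∎$$

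#### Step 3: The marginal values

Fix a buyer and drop her index. Let $M=v(\{j^*\})$. We claim that for every $S$,

$$g(S)\le(\Delta+\lambda)\big(W+\Delta^2d(S)\big)+\frac\lambda L\big(d(S)+\min\{U,\theta\}\big)+M\,h\Big(\frac{V_{-j^*}}M\Big)\mathbf 1[M\ge\theta].\tag{8}$$

Let $T=S\setminus\{j^*\}$, so that $v(T)\le W+\Delta^2d(S)$. If $j^*\notin S$ or $v(T)\ge M$, then $g(S)\le\Delta v(T)$, and the first term suffices.

Otherwise $g(S)\le M\,h(v(T)/M)$. If $M\ge\theta$, the last term suffices. If $M<\theta$, we use the inequality $h(s)\le\lambda(s+1/L)$ on $[0,1]$, which follows from the definition of $\lambda$ and the monotonicity of $h$. It gives $g(S)\le\lambda v(T)+\lambda M/L$. Since $j^*\in S$, we have $M\le d(S)+U$, and hence $M\le d(S)+\min\{U,\theta\}$. This proves (8).

Now take an optimal mechanism for $D$, and let $A_i$ be the interim allocation of buyer $i$. Each item is allocated at most once, so $\sum_i\mathbb E[d(A_i)]\le d([n])$, and likewise for $z$. We evaluate (8) at $A_i$, take expectations, and sum over buyers.

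- By Lemma 5.4, the first terms total at most $8\Delta^3(\Delta+\lambda)R$.
- By (4) with $a=\theta/m$, we have $\sum_i\mathbb E[\min\{U_i,\theta\}]\le7R+2\Delta R\ln m$. So the second terms total at most $11\Delta\lambda R$.
- Bound each third term by a sum over items, as in Proposition 3.8. Apply Lemma 3.7 with $\tau=\theta$, $\sigma=1$, $r=r_{ij}$ and $b=R\ge R_1$. By Lemma 5.3, the total is at most $14(H(1)+\Delta)R$. Here $H(1)\le\Delta G=O(\Delta\kappa(h))$.

Hence $\sum_i\mathbb E[g_i(A_i)]=O(\Delta^4(\kappa(h)+\lambda))R$.

By BIC and individual rationality, each buyer picks a best option from her interim menu together with $(\emptyset,0)$. Apply Lemma 3.3 to these menus with $\epsilon=1/2$, and then apply Lemma 5.3:

$$\mathrm{Rev}(D)\le2\Lambda+2\sum_i\mathbb E[g_i(A_i)]=O\big(\Delta^4(\kappa(h)+\lambda)\big)R.$$

This is the upper bound of Theorem 5.1.

#### Step 4: Scarce keys

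With many buyers, the seller can stock keys at every scale and ration them.

**Lemma 5.5.** *Let $m\ge2$ and $J=\lfloor\log_2m\rfloor$. Let $s\le1$ be a power of two, and let $\gamma=\min\{1,h(s)\}$. Then*

$$\mathrm{Mon}_m(h)\ge\frac\gamma{20}\min\{J,1/s\}.$$

*Proof.* We may assume $\gamma\ge s$, since otherwise the bound is below $1$. Use $N=2^J$ buyers and give the others the zero valuation. Each of the $N$ buyers has her own anchor, which is worthless to the others. For $\ell=1,\dots,J$ there are $N/2^\ell$ keys of class $\ell$, each with worth $s2^\ell$.

Buyer $i$ draws $X_i=2^\ell$ with probability $2^{-\ell}$ for $\ell=1,\dots,J$, and $X_i=0$ otherwise. This is the private information of her anchor, and $\mathrm{Rev}(X_i)\le2$. Her value for $S$ is the largest applicable quantity among the following:

- the worth of the best key in $S$, or $0$ if there is none;
- $X_i$, if $S$ contains her anchor;
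- $(1+\gamma)X_i$, if $S$ contains her anchor and a key of worth $sX_i$.

To check (1), suppose $S,T$ are disjoint and $v_i(S\cup T)>v_i(S)\ge v_i(T)$. Then $v_i(S\cup T)=(1+\gamma)X_i$, with the anchor in one set and a key of worth $sX_i$ in the other. So $v_i(T)\ge sX_i$ and $X_i\le v_i(S)<(1+\gamma)X_i\le2X_i$. Since $X_i$ and all key worths are powers of two, $v_i(S)=X_i$. Now (1) follows from $\gamma\le h(s)$.

*Revenue of $D$.* Give each buyer her anchor for free. Then let the buyers in turn purchase at most one remaining key, at price $\gamma2^\ell$ for class $\ell$. A matching key raises a buyer's value by exactly its price. Any other key raises it by at most the key's worth, which is at most its price. So it is optimal to buy a matching key if one remains, and nothing otherwise.

For class $\ell$, divide the buyers into $N/2^\ell$ groups of size $2^\ell$. Each group contains a matching buyer with probability at least $1-1/e>1/2$. Hence at least half of the class sells in expectation, and $\mathrm{Rev}(D)\ge\gamma NJ/2$.

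*Revenue of $D^+$.* Let $v_i^+$ be unit-demand, with value $2X_i$ for her anchor and with each key valued at its worth. It dominates $v_i$. Apply Lemma 3.3 to each interim menu, with $j^*$ the buyer's anchor, $z=0$ and $\epsilon=1/2$. Here $g(S)$ is at most the total worth of the keys in $S$, and all keys together have worth $sNJ$. Thus $\mathrm{Rev}(D^+)\le8N+2sNJ$.

The ratio is at least $\gamma J/(16+4sJ)\ge\gamma\min\{J,1/s\}/20$. ∎

To finish, take any $s\in(0,1]$ and round it up to a power of two. This does not decrease $h(s)$, and it at most halves $1/s$. Since $J\ge L/3$ and $\min\{1,h\}\ge h/\Delta$, Lemma 5.5 gives $\mathrm{Mon}_m(h)\ge\lambda/(60\Delta)$ for $m\ge2$. For $m=1$ this bound is trivial, as $\lambda<\Delta$.

The examples of Section 4.2 have finite support. Adding buyers with zero valuations to them gives $\mathrm{Mon}_m(h)=\Omega(\kappa(h))$. This completes the proof of Theorem 5.1. ∎
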